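\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}

\newtheorem{problem}{Problem}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\CP}{CP}
\providecommand{\eps}{\varepsilon}
\providecommand{\abs}[1]{\lvert #1 \rvert}
\providecommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Testing for zero volatility under time-varying characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process with independent increments is observed at the times $k/n$ in $[0,1]$, and we test whether its Brownian part vanishes. The jump measures have bounded moments of orders $\beta\in(0,2)$ and $2$. For L\'evy processes Rei{\ss} obtained the separation rate $(n\log n)^{-(2-\beta)/\beta}$, which can be much faster than $n^{-1/2}$, and asked what happens for time-varying deterministic characteristics. We determine the minimax rate, including logarithms, for all H\"older regularities of volatility and drift and every bound on the local oscillation of the jump measure. Each characteristic contributes its own term. For bounded drift we find exact constants in two parameter ranges. The key example is a mixture of pure jump laws with Blumenthal-Getoor index zero whose characteristic function has compact support. It conceals a weak Brownian motion from any number of equidistant observations.
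\end{abstract}

\section{Introduction}

A continuous record of a path shows without error whether a process has a Brownian component. In discrete observations a weak Brownian component resembles an accumulation of small jumps, and one would like to know how weak it may be and still be found. Rei{\ss} \cite[Proposition 2.2]{Reiss} considers $n$ observations at distance $\Delta$ of a L\'evy process with jump activity at most $\beta$, and separates volatilities of order $(\Delta/\log n)^{(2-\beta)/\beta}$ from zero. This rate can be super-efficient, that is of order $o(n^{-1/2})$. In Section 2.3 of that work he asks what becomes of super-efficiency when the characteristics depend deterministically on time. We answer this question in the high-frequency setting $\Delta=\frac1n$.

Fix $\beta\in(0,2)$. Let $X$ have independent increments, $X_0=0$ and $\E[e^{iuX_t}]=\exp(\int_0^t\psi_\tau(u)d\tau)$ with
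\[ \psi_t(u)=ib_tu-\tfrac{\sigma_t^2}{2}u^2+\int\big(e^{iux}-1-iux{\bf 1}_{\{\beta>1\}}\big)\nu_t(dx).\]
Thus $b$ is the drift left after removing the jumps if $\beta\le1$, and the derivative of the mean if $\beta>1$. We observe $\Delta_k^nX=X_{k/n}-X_{(k-1)/n}$ for $k=1,\ldots,n$. For signed measures or densities put $\norm{\mu}_\beta=\int(\abs{x}^\beta\vee x^2)\abs{\mu}(dx)$. For $s>0$ let $C^s(L)$ contain the functions whose derivative of order $j=\lceil s\rceil-1$ satisfies $\abs{f^{(j)}(t)-f^{(j)}(t')}\le L\abs{t-t'}^{s-j}$. Let $C^0(L)$ contain the measurable functions bounded by $L$. Our model consists of the measurable triplets with
\begin{equation}\label{EqClass}
\sigma^2\in C^s(L),\quad b\in C^a(B),\quad \norm{\nu_t}_\beta\le R,\quad \norm{\nu_t-\nu_{t'}}_\beta\le\omega_n\text{ for }\abs{t-t'}\le\tfrac1n .
\end{equation}
Here $s,a\ge0$ and $L,B,R>0$ are fixed and $\omega_n\in[0,2R]$ is any sequence. Tests may depend on these parameters. The bound on $\norm{\nu_t}_\beta$ is that of \cite{Reiss} up to a constant. For $\omega_n=0$ the jump measure is constant, and for $\omega_n=2R$ it varies freely. Within \eqref{EqClass} we test
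\[ H_0:\sigma^2=0\quad\text{versus}\quad H_1(r):\int_0^1\sigma_t^2\,dt\ge r.\]
Let ${\cal R}_n(r)$ be the infimum over all tests of the sum of the two maximal error probabilities.

We shall prove that the minimax separation rate is $r_n^*=r_n^\nu+r_n^\sigma+r_n^b$, where
\begin{equation}\label{EqRate}
r_n^\nu=\Big(\frac{\omega_n+1/\log n}{n}\Big)^{(2-\beta)/\beta},\qquad
r_n^\sigma=n^{-(1+s)(2-\beta)/2},\qquad
r_n^b=\frac{n^{-(1+2a)}}{\ell_n}.
\end{equation}
We have $\ell_n=\log n$, except in the critical case $(1+a)\beta=1$, where $\ell_n=\log(2+\min(n,\omega_n^{-1}))$. Sections 2, 3 and 4 treat the jump measure, the volatility and the drift in turn. Each gives a lower bound and a test and then discusses related work. Section 5 collects the results in Theorem \ref{ThmMain}, together with two exact constants.

The form of \eqref{EqRate} can be anticipated. Jumps of size $h$ are able to imitate a volatility of order $h^{2-\beta}$ at all frequencies $\abs{u}\le1/h$. So we expect the rate $U^{\beta-2}$, where $U$ is the highest informative frequency. For a L\'evy process only the sampling error limits $U$, through $U^\beta/n\asymp\log n$. Time variation sets a second limit, reached when the characteristic exponents of neighbouring increments differ by order one. This happens at $\omega_nU^\beta/n\asymp1$ for the jumps and at $n^{-1-s}U^2\asymp1$ for the volatility. The drift acts differently: it imitates a normal law on its own, except for the tails.

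Let us prepare the tools. The constants $c,C>0$ may change from line to line and never depend on $n$, $\omega_n$ or the triplet. We write ${\cal F}f(u)=\int e^{iux}f(x)dx$, $D_hf(x)=h^{-1}f(x/h)$ and $m_\beta=\E[\abs{Z}^\beta]$ for $Z\sim N(0,1)$. Note that $\norm{D_hf}_\beta\le h^\beta\norm{f}_\beta$ for $h\le1$. We fix $\Phi\in C_c^\infty((0,1))$ with $0\le\Phi\le2$ and $\int\Phi=1$. For lower bounds we put priors on $H_0$ and $H_1(r)$ and use that $1-{\cal R}_n(r)$ is at most the total variation distance between the two mixture laws of the data.

All tests use filtered increments. Let $m=\lceil a\rceil\vee1$, $g=2^m$, and define signs $e_j$ by $\sum_{j<g}e_jz^j=\prod_{l<m}(1-z^{2^l})$. The zero at $z=1$ shows that $\sum_je_jp(j)=0$ for polynomials $p$ of degree less than $m$. For the exact constants, where $a=0$, we take $m=0$ instead and do not filter. We may assume that $N=n/g$ is an integer. Otherwise we run the tests on the first and on the last $g\lfloor n/g\rfloor$ increments, since one of these stretches carries half of the integrated volatility. With $I_k=[(k-1)g/n,kg/n]$ we decompose
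\[ Y_k:=\sum_{j=0}^{g-1}e_j\Delta^n_{(k-1)g+j+1}X=\xi_k+\sqrt{v_k}Z_k+J_k,\qquad v_k=\int_{I_k}\sigma_t^2dt,\quad k=1,\ldots,N,\]
into drift, Gaussian and jump part. All $Z_k\sim N(0,1)$ and $J_k$ are independent. On an interval $I$ a function in $C^a(B)$ is within $B\abs{I}^a$ of its Taylor polynomial (of zero if $a=0$), whence
\[ \abs{\xi_k}\le d:=B(g/n)^{1+a}.\]
Write $\E[e^{iuJ_k}]=e^{\chi_k(u)}$. From $\abs{e^{iy}-1-iy{\bf 1}_{\{\beta>1\}}}\le2\abs{y}^\beta$ we obtain, for some constant $C_0$,
\begin{equation}\label{EqChi}
\abs{\chi_k(u)}\le \frac{C_0\abs{u}^\beta}{n},\qquad \abs{\Im\chi_k(u)}+\abs{\chi_{k+1}(u)-\chi_k(u)}\le\frac{C_0\omega_n\abs{u}^\beta}{n}.
\end{equation}
The second bound is for $m\ge1$ and uses that $e_{2j+1}=-e_{2j}$ and that imaginary parts of exponents are odd. After enlarging $C_0$ we also have
\begin{equation}\label{EqTails}
P(\abs{J_k}>x)\le\frac{C_0}{nx^\beta},\qquad P(\abs{Y_k}\le x)\le P(\sqrt{v_k}\abs{Z}\le x)\le\frac{x}{\sqrt{v_k}}.
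\end{equation}
The first inequality follows from $P(\abs{J_k}>x)\le\frac x2\int_{-2/x}^{2/x}\abs{1-e^{\chi_k(u)}}du$. The second holds because shifting a centred normal law reduces the mass of $[-x,x]$.

\section{Time-varying jump measure}

\subsection{General idea}

We first imitate a Brownian motion at low frequencies, following the idea of Jacod and Rei{\ss} \cite{JR}. Let $\zeta$ be a real even Schwartz function with ${\cal F}\zeta(u)=-u^2/2$ on $[-1,1]$, and let $\zeta^\pm$ be its positive and negative parts. For $h\le1$ the symmetric L\'evy densities $\nu^{(0)}=rh^{-2}D_h\zeta^+$ and $\nu^{(1)}=rh^{-2}D_h\zeta^-$ satisfy
\begin{equation}\label{EqHide}
\int(e^{iux}-1)\nu^{(0)}(dx)=-\tfrac r2u^2+\int(e^{iux}-1)\nu^{(1)}(dx),\qquad\abs{u}\le1/h.
\end{equation}
Moreover, $\norm{\nu^{(0)}}_\beta,\norm{\nu^{(1)}}_\beta\le R/2$ if $r\le c_1h^{2-\beta}$ with $c_1=R/(2\norm{\zeta}_\beta)$.

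It remains to erase the frequencies above $1/h$. An infinitely divisible law cannot do so exactly, because its characteristic function has no zeros. A mixture can. Two such laws with equal moduli and opposite phases cancel on an octave of frequencies, and we use one independent pair for each octave. Let $\theta\in C_c^\infty(\mathbb R)$ be real, odd, zero near the origin and equal to $\pi/2$ on $[1,2]$. Let $\kappa$ be the real odd Schwartz function with ${\cal F}\kappa=i\theta$. Put
\[ \mu_z=\sum_{j\ge0}D_{2^{-j}h}\big(2\abs{\kappa}+z_j\kappa\big),\qquad z=(z_j)_{j\ge0},\quad z_j\in[-2,2].\]

\begin{proposition}\label{PropMix}
For $h\le1$ each $\mu_z$ is a L\'evy density with $\mu_z(x)\le C/\abs{x}$, $\int x\mu_z(x)dx=0$ and
\[\norm{\mu_z}_\beta\le Ch^\beta,\qquad\norm{\mu_z-\mu_{z'}}_\beta\le Ch^\beta\sup_j\abs{z_j-z_j'}.\]
If the $z_j$ are independent and uniform on $\{-1,1\}$, then
\[ \E\Big[\exp\Big(\int(e^{iux}-1)\mu_z(x)dx\Big)\Big]=0\quad\text{for all }\abs{u}\ge1/h.\]
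\end{proposition}

\begin{proof}
Each summand is nonnegative, and $\sum_{j\in\mathbb Z}\abs{2^jy\,\kappa(2^jy)}$ is bounded in $y$. This gives $0\le\mu_z(x)\le C/\abs{x}$. The norm bounds and $\int\abs{x}\mu_z(x)dx<\infty$ follow by summing geometric series. The first moment vanishes because $\abs{\kappa}$ is even and $\int x\kappa(x)dx=\theta'(0)=0$. The exponent is the sum of a term not depending on $z$ and of $i\sum_jz_j\theta(2^{-j}hu)$, where only finitely many summands are nonzero. The expectation therefore contains the factor
\[\prod_{j\ge0}\cos\theta(2^{-j}hu).\]
For $\abs{u}\ge1/h$ there is a $j\ge0$ with $2^{-j}h\abs{u}\in[1,2]$, and the corresponding cosine is zero.
\end{proof}

\subsection{Lower bounds}

The construction works at any observation distance, so we state it in this generality.

\begin{proposition}\label{PropLowNu}
There is a $c>0$, depending only on $\beta$ and $R$, such that the following holds for all $\Delta\in(0,1]$.
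\begin{enumerate}
\item[(a)] Let $\omega\in(0,2R]$ and $r=c(\Delta\omega)^{(2-\beta)/\beta}$. There are two priors on the triplets with
\[b=0,\qquad\norm{\nu_t}_\beta\le R,\qquad\norm{\nu_t-\nu_{t'}}_\beta\le\omega\min(1,\abs{t-t'}/\Delta),\]
one with $\sigma^2=0$ and one with $\sigma^2=r$, under which $(X_{k\Delta})_{k\ge0}$ has the same law.
\item[(b)] Let $n\ge2$ and $r=c(\Delta/\log n)^{(2-\beta)/\beta}$. There are two L\'evy processes with $b=0$ and $\norm{\nu}_\beta\le R$, one with $\sigma^2=0$ and one with $\sigma^2=r$, for which the laws of $(X_{k\Delta})_{k\le n}$ have total variation distance at most $Cn^{-1}\log n$.
\end{enumerate}
In particular, ${\cal R}_n(c'r_n^\nu)\to1$ for some $c'>0$.
\end{proposition}

\begin{proof}
(a) Let $h^\beta=c_2\Delta\omega$ and draw independent sign sequences $z^{(1)},z^{(2)},\ldots$ Under hypothesis $j\in\{0,1\}$ set $\sigma^2=jr$ and
\[\nu_t=\nu^{(j)}+\Delta^{-1}\mu_{z(t)},\qquad z(t)=\sum_{k\ge1}\Phi(t/\Delta-k+1)z^{(k)}.\]
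By Proposition \ref{PropMix} all constraints hold if first $c_2$ and then $c$ are small. Since $\mu_z$ is affine in $z$, the $k$th increment has L\'evy measure $\Delta\nu^{(j)}+\mu_{z^{(k)}}$. Under both priors the increments are thus i.i.d. Their characteristic functions agree for $\abs{u}\le1/h$ by \eqref{EqHide} and vanish for $\abs{u}\ge1/h$.

(b) Let $h^\beta=c_2\Delta/\log n$ and $\Lambda=2\log_2n$. Replace $\mu_{z(t)}$ by $\Lambda\abs{x}^{-1}e^{-\abs{x}/h}$. This density has norm at most $C\Lambda h^\beta$, so again the constraints hold for small $c_2$ and $c$. An increment divided by $h$ now has characteristic function $(1+u^2)^{-\Lambda}\phi_j(u)$. Here $\phi_0=\phi_1$ on $[-1,1]$, and $\phi_j$ belongs to a centred law of variance at most $C\Delta rh^{-2}\le C\Lambda$. The difference $F$ of the two characteristic functions hence satisfies
\[\abs{F(u)}+\abs{F'(u)}\le C\Lambda(1+u^2)^{-\Lambda}{\bf 1}_{\{\abs{u}\ge1\}}\le C\Lambda n^{-2}(1+u^2)^{-1}.\]
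By the Cauchy-Schwarz inequality and Plancherel's identity the two densities have $L^1$-distance at most $C(\norm{F}_{L^2}+\norm{F'}_{L^2})\le C\Lambda n^{-2}$. For $n$ increments the distance is at most $n$ times as large.
\end{proof}

\subsection{Test construction and properties}

The term $r_n^\nu$ is the relevant one for smooth volatility and drift. Suppose $(1+s)\beta>2$ and fix $\delta\in(0,\frac12)$ with $(1-2\delta)s>2/\beta-1$. Divide the indices into disjoint \emph{windows} of $M=\lfloor n^\delta\rfloor$ consecutive values, ignoring a remainder. For large $n$ and $r_n\ge r_n^\nu$,
\begin{equation}\label{EqWindow}
\text{every triplet in $H_1(r_n)$ has a window on which all }v_k\ge r_n/(3n).
\end{equation}
To see this, take an interval $I\subseteq[0,1]$ of length $n^{2\delta-1}$ containing a point where $\sigma_t^2\ge r_n$. On $I$ the Taylor polynomial $p$ of $\sigma^2$ has error at most $L\abs{I}^s=o(r_n)$. Hence $\max_I\abs{p}=\max_Ip\ge(1-o(1))r_n$. By Markov's inequality for the derivative of a polynomial, $p\ge\frac12\max_Ip$ on a subinterval of length $c\abs{I}$. There $\sigma^2\ge r_n/3$, and this subinterval contains a full window.

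With a small constant $c_0>0$ choose
\[ U=\Big(\frac{c_0n}{\omega_n+1/\log n}\Big)^{1/\beta},\qquad\Lambda=C_0U^\beta/n.\]

\begin{proposition}\label{PropCos}
Suppose $(1+s)\beta>2$, $(1+a)\beta>1$ and $r_n/r_n^\nu\to\infty$. Consider the test that rejects if on some window the average of $\cos(UY_k)$ is less than $\frac14e^{-\Lambda}$. Its error probabilities tend to zero uniformly over $H_0$ and $H_1(r_n)$.
\end{proposition}

\begin{proof}
For small $c_0$ we have $\Lambda\le\frac\delta4\log n$ and, by \eqref{EqChi}, $\abs{\Im\chi_k(U)}\le\frac12$. By Hoeffding's inequality all window averages differ from their means by less than $\frac18e^{-\Lambda}$, outside an event of probability at most $2n\exp(-cn^{\delta/2})$. Since $(1+a)\beta>1$ we have $Ud\to0$. Under $H_0$ this gives for large $n$
\[\E[\cos(UY_k)]=e^{\Re\chi_k(U)}\cos\big(U\xi_k+\Im\chi_k(U)\big)\ge\tfrac12e^{-\Lambda}.\]
On the window from \eqref{EqWindow} the same expectation is at most
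\[e^{-v_kU^2/2}\le\exp\big(-\Lambda r_nU^{2-\beta}/(6C_0)\big).\]
This is eventually below $\frac18e^{-\Lambda}$, because $\Lambda\ge c$ and $r_nU^{2-\beta}\to\infty$.
\end{proof}

\subsection{Discussion and extensions}

Part (b) of Proposition \ref{PropLowNu} shows that the rate of \cite[Proposition 2.2]{Reiss} cannot be improved for any $\Delta\le1$. Its proof adapts \cite{JR}, with a variance gamma component in place of the common Brownian motion. Part (a) is of a different nature, since the bound does not improve with the number of observations. At $\Delta=1$ and fixed $\omega>0$ even an infinite sample cannot separate $\sigma^2=0$ from a certain positive value uniformly. Adding an independent Brownian motion gives the same conclusion for $H_0:\sigma^2=\sigma_0^2>0$. The consistency of the low-frequency volatility tests in \cite{Reiss} thus relies on the jump measure being nearly constant between neighbouring observations. The dyadic product behind this is of the kind familiar from band-limited wavelets \cite{Daub}.

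Only the skewness of the jumps is responsible. The proof of Proposition \ref{PropCos} uses $\omega_n$ solely to bound $\Im\chi_k$. For symmetric jump measures it therefore applies with $\omega_n$ replaced by zero, however they vary in time.

Local empirical characteristic functions of differenced increments are used by Jacod and Todorov \cite{JT} for estimation and by Kong, Liu and Jing \cite{KLJ} for testing. Our filter is the Prouhet-Thue-Morse sequence, which removes polynomial drifts and symmetrises the jumps at once. Liu \cite{Liu} has recently shown, for the volatility of volatility and leverage, that minimax rates depend on the time regularity of the jump compensator.

\section{Time-varying volatility}

\subsection{General idea and lower bound}

A burst of volatility between two observation times looks like a normally distributed jump. Bursts are limited in size, whereas a Poisson number of jumps is unbounded. This discrepancy is removed exactly by giving the alternative a few jumps of its own. For $s<1$ put
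\[ V_n=\frac{L}{2^s(1+s)}\,n^{-1-s},\qquad\bar r_n^\sigma=\frac{R}{m_\beta}V_n^{1-\beta/2}.\]
The value $V_n$ is the integral of $L\dist(t,\partial I)^s$ over an interval $I$ of length $1/n$.

\begin{proposition}\label{PropLowSigma}
If $(1+s)\beta\le2$, then ${\cal R}_n(cr_n^\sigma)\to1$ for some $c>0$. If $(1+s)\beta<2$ and $s<1$, then ${\cal R}_n((1-\eps)\bar r_n^\sigma)\to1$ for every $\eps\in(0,1)$.
\end{proposition}

\begin{proof}
Let $b=0$, $V=cn^{-1-s}$ and $q\in(0,\frac12]$. Under the alternative let
\[\sigma_t^2=nV\sum_k\eta_k\Phi(nt-k+1),\]
where the $\eta_k$ are independent Bernoulli variables with mean $q/(1+q)$. For small $c$ this function is in $C^s(L)$. Under $H_0$ and $H_1$, respectively, we use the constant jump measures
\[ n\sum_{j\text{ odd}}\frac{q^j}{j}N(0,jV)\qquad\text{and}\qquad n\sum_{j\ge2\text{ even}}\frac{q^j}{j}N(0,jV).\]
With $\phi=e^{-Vu^2/2}$ the logarithmic series gives
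\[\frac{1+q\phi}{1+q}\exp\Big(\sum_{j\ge2\text{ even}}\frac{q^j}{j}(\phi^j-1)\Big)=\exp\Big(\sum_{j\text{ odd}}\frac{q^j}{j}(\phi^j-1)\Big).\]
So the data have the same law in both cases. Both jump measures have norm at most $\frac{nq}{1-q}(m_\beta V^{\beta/2}+V)$. Take the largest $q\le\frac12$ for which this is at most $R$. Then $nq\asymp V^{-\beta/2}\to\infty$, and
\[\int_0^1\sigma_t^2dt=(1+o_P(1))\frac{nqV}{1+q}.\]
This is of order $r_n^\sigma$, so that the prior mass outside $H_1(cr_n^\sigma)$ tends to zero for small $c$.

For the second assertion use bursts of the shape $L\dist(t,\partial I)^s$ on the selected intervals $I$. Again $\sigma^2\in C^s(L)$, and now $V=V_n$, $q\to0$ and $nqV_n/\bar r_n^\sigma\to1$.
\end{proof}

\subsection{Test construction and properties}

Low volatility is measured by a truncated sum of squares. High volatility must last for several intervals, and it is measured by the minimum over a run of increments. Put $W_k=(\abs{Y_k}-d)_+$. For a run length $j\ge1$ and a level $\tau\in(0,\infty]$ define
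\[ S(j,\tau)=\sum_{k=1}^{N-j+1}\min(W_k,\ldots,W_{k+j-1},\tau)^2,\qquad E(j,\tau)=2n\int_0^\tau x\min\Big(1,\frac{C_0}{nx^\beta}\Big)^jdx.\]
Under $H_0$ we have $W_k\le\abs{J_k}$, so that $\E[S(j,\tau)]\le E(j,\tau)$ by \eqref{EqTails}. With $K=\lfloor2/\beta\rfloor+1$, integration shows
\begin{equation}\label{EqE}
E(1,\tau)\le C\tau^{2-\beta},\qquad E(K,\infty)\le Cn^{1-2/\beta},\qquad E(2,\tau)=o(\tau^{2-\beta})\text{ if }n\tau^\beta\to\infty.
\end{equation}
For $\lambda\ge1$ the \emph{$(j,\tau)$-test} rejects if $S(j,\tau)>\lambda E(j,\tau)$. Its level is at most $1/\lambda$. Writing $\underline v_k=\min(v_k,\ldots,v_{k+j-1},\tau^2)$, we claim that
\begin{equation}\label{EqPower}
\text{its power is at least }1-4j\lambda^{-1/2}\quad\text{if}\quad A(j,\tau):=\sum_k\underline v_k{\bf 1}_{\{\underline v_k\ge\lambda d^2\}}>2\lambda^2E(j,\tau).
\end{equation}
Indeed, let $\underline v_k\ge\lambda d^2$. The $k$th term of $S(j,\tau)$ is at least $\underline v_k/\lambda$, unless one of the $j$ variables $\abs{Y_l}$ involved is at most $2(\underline v_k/\lambda)^{1/2}$. By \eqref{EqTails} this exception has probability at most $2j\lambda^{-1/2}$. By Markov's inequality, the exceptional indices carry more than half of $A(j,\tau)$ with probability at most $4j\lambda^{-1/2}$. Otherwise $S(j,\tau)\ge A(j,\tau)/(2\lambda)$, which proves \eqref{EqPower}.

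Smoothness enters through the following fact. There is a constant $C_1\ge1$ such that
\begin{equation}\label{EqDoubling}
v_k>\tau_1^2:=C_1n^{-1-s}\quad\text{implies}\quad v_l\ge v_k/C_1\text{ for }\abs{l-k}<K.
\end{equation}
For the proof let $I$ be a union of $K$ consecutive intervals, among them $I_k$ and $I_l$. Adding $L\abs{I}^s$ to the Taylor polynomial of $\sigma^2$ gives a polynomial $p$ with $0\le\sigma^2\le p\le\sigma^2+2L\abs{I}^s$ on $I$. Norms on polynomials of bounded degree are equivalent, so rescaling yields $\int_Ip\le C\int_{I_l}p$. Hence $v_k\le C(v_l+n^{-1-s})$, and \eqref{EqDoubling} follows.

\begin{proposition}\label{PropVar}
For each $\alpha\in(0,1)$ there are constants $\lambda$ and $C_\alpha$ with the following property. The test that rejects if the $(1,\tau_1)$-test or the $(K,\infty)$-test rejects has level at most $\alpha$. For $N\ge K$ its power is at least $1-\alpha$ on all triplets in \eqref{EqClass} with
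\[\sum_kv_k{\bf 1}_{\{v_k\ge C_\alpha d^2\}}\ge C_\alpha\big(r_n^\sigma+n^{1-2/\beta}\big).\]
\end{proposition}

\begin{proof}
To each $k$ with $v_k>\tau_1^2$ assign a run of length $K$ containing it. Each run is used at most $K$ times, so that \eqref{EqDoubling} gives
\[\sum_kv_k{\bf 1}_{\{v_k\ge C_1\lambda d^2\}}\le A(1,\tau_1)+KC_1A(K,\infty).\]
Now apply \eqref{EqE} and \eqref{EqPower} with $\lambda$ large.
\end{proof}

When the bursts dominate and the drift is bounded, a truncated $\beta$-variation attains the constant of the lower bound.

\begin{proposition}\label{PropSharpSigma}
If $a=0$ and $(1+s)\max(\beta,2-\beta)<2$, then ${\cal R}_n((1+\eps)\bar r_n^\sigma)\to0$ for every $\eps>0$.
\end{proposition}

\begin{proof}
Take $g=1$, so that $d=B/n$, and write $V=V_n$, $\bar r=\bar r_n^\sigma$. The assumptions imply $s<1$, $nV^{\beta/2}\to\infty$, $n\sqrt V\to\infty$ and $nd^2+n^{1-2/\beta}=o(\bar r)$. Fix a large $\lambda$ and then a small $\eta>0$. The indicators in $A(j,\tau)$ change these sums only by $o(\bar r)$. Under $H_1((1+\eps)\bar r)$ one of the following three cases occurs, and we combine the corresponding tests.

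First, the $v_k\le\eta V$ sum to at least $\eps\bar r/4$. Since $E(1,\sqrt{\eta V})\le C\eta^{1-\beta/2}\bar r$, the bound \eqref{EqPower} applies to the $(1,\sqrt{\eta V})$-test if $\eta$ is small.

Second, the $v_k>(1+\eta)V$ sum to at least $\eps\bar r/4$. This requires $s>0$. For such a $k$, the definition of $V$ forces $\sigma^2\ge\eta nV$ at an endpoint of $I_k$. Unless $k\in\{1,n\}$, a neighbouring interval then has $v_l\ge cV$, where $c$ depends on $\eta$. Using \eqref{EqDoubling} for the $v_k>\tau_1^2$, we find
\[\eps\bar r/4\le CA(2,\sqrt V)+KC_1A(K,\infty)+o(\bar r).\]
Both $E(2,\sqrt V)$ and $E(K,\infty)$ are $o(\bar r)$, so \eqref{EqPower} applies to one of these two tests.

Third, the $v_k\in(\eta V,(1+\eta)V]$ sum to at least $(1+\eps/2)\bar r$. Choose a smooth even $f$ with $0\le f(x)\le\abs{x}^\beta$ that is nondecreasing in $\abs{x}$, zero near the origin and constant near infinity. We can arrange that $\E[f(yZ)]\ge(1-\eta)m_\beta y^\beta$ for $\sqrt\eta\le y\le\sqrt{1+\eta}$. For $T=\sum_kf(Y_k/\sqrt V)$ the second part of \eqref{EqTails} gives
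\[\E[T]\ge\frac{1-\eta}{1+\eta}(1+\eps/2)RV^{-\beta/2}.\]
Under $H_0$ put $y_t=(X_t-X_{\lfloor nt\rfloor/n})/\sqrt V$. It\^o's formula yields
\[\E[T]=\int_0^1\E\Big[\frac{b_tf'(y_t)}{\sqrt V}+\int\Big(f\big(y_t+\tfrac{x}{\sqrt V}\big)-f(y_t)-{\bf 1}_{\{\beta>1\}}f'(y_t)\tfrac{x}{\sqrt V}\Big)\nu_t(dx)\Big]dt.\]
There is an $\eta'>0$ such that $f(y)=f'(y)=0$ and $f(y+z)\le(1+\eta)\abs{z}^\beta$ for $\abs{y}\le\eta'$ and all $z$. So the square bracket is at most $(1+\eta)RV^{-\beta/2}$ if $\abs{y_t}\le\eta'$. It is always at most $C(V^{-1/2}+V^{-\beta/2})$. As in \eqref{EqTails}, $P(\abs{y_t}>\eta')\le C/(nV^{\beta/2})$ for large $n$. Hence $\E[T]\le(1+\eta+o(1))RV^{-\beta/2}$. Finally, $\Var(T)\le\norm{f}_\infty\E[T]$ under both hypotheses, and $V\to0$. For small $\eta$, rejecting if $T>(1+\eps/4)RV^{-\beta/2}$ therefore has vanishing error probabilities.

The error probabilities of the combined test are at most $C\lambda^{-1/2}+o(1)$, and $\lambda$ was arbitrary.
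\end{proof}

\subsection{Discussion}

The statistic $S(1,\tau)$ is a variant of Mancini's truncated variation \cite{Mancini}, and $S(K,\infty)$ is a variant of the minimum variation of Andersen, Dobrev and Schaumburg \cite{ADS}. Here the truncation level $n^{-(1+s)/2}$ is set by the smoothness of the volatility, and for $s>0$ it lies far below the customary levels. The identity in the lower bound expresses the known fact that a law with an atom of mass greater than $\frac12$ is quasi-infinitely divisible, see Lindner, Pan and Sato \cite{LPS}. The null process there is a compound Poisson process. Thus $r_n^\sigma$ is caused entirely by the larger alternative.

\section{Time-varying drift}

\subsection{General idea and lower bound}

A random drift can reproduce a normal law up to a cut-off. The missing tails must come from jumps. If the jump measure may depend on the drift, they can be supplied exactly. Let $\CP(w)$ be the compound Poisson law with L\'evy density $w$, and let $\rho$ be the probability density $\frac32(1+\abs{x})^{-4}$.

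\begin{proposition}\label{PropFix}
Fix $\eta>0$. For all sufficiently small $p>0$ and $v=(2(1+\eta)\log(1/p))^{-1}$ there are a probability density $G$ on $[-1,1]$ and a function $0\le w\le2p\rho$ such that
\[ N(0,v)*\CP(p\rho)=\int\delta_\xi*\CP\big(w(\cdot+\xi)\big)\,G(\xi)d\xi.\]
\end{proposition}

\begin{proof}
We use the norm $\norm{f}=\norm{f/\rho}_\infty$ and the inequalities $\rho*\rho\le32\rho$ and $\rho(\cdot+y)\le(1+\abs{y})^4\rho$. Let $\gamma_v$ be the density of $N(0,v)$. Obtain $G$ from $\gamma_v$ by spreading the mass outside $[-1,1]$ uniformly over $[-1,1]$. As $p\to0$ we have $\norm{\gamma_v-G}\le Cv^{-1/2}e^{-1/(2v)}=o(p)$ and $\norm{\gamma_v*\rho-\rho}\to0$. The left-hand side therefore has density $e^{-p}(G+f)$, where
\[ f=\gamma_v-G+\sum_{j\ge1}\frac{p^j}{j!}\gamma_v*\rho^{*j},\qquad\norm{f-p\rho}=o(p).\]
Sorting by the number of jumps, the right-hand side has density $e^{-\int w}(G+w+Tw)$, where
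\[ Tw=\sum_{j\ge2}\frac1{j!}\int w^{*j}(\cdot+(j-1)\xi)\,G(\xi)d\xi.\]
The $j$th term has norm at most $32^{j-1}j^4\norm{w}^j/j!$. On the ball $\norm{w-p\rho}\le p/2$ the map $T$ is thus bounded by $Cp^2$ and, by multilinearity, has Lipschitz constant at most $Cp$. For small $p$ the map $w\mapsto f-Tw$ is a contraction of this ball. Its fixed point satisfies $w+Tw=f$. Integrating gives $e^{\int w}-1=e^p-1$, so the two densities coincide.
\end{proof}

For $\beta<1$ put
\[\bar r_n^b=\frac{B^2}{2(1-\beta)\,n\log n}.\]

\begin{proposition}\label{PropLowB}
We have ${\cal R}_n(cr_n^b)\to1$ for some $c>0$. If $a=0$, $\beta<1$ and $\omega_n=n^{-o(1)}$, then ${\cal R}_n((1-\eps)\bar r_n^b)\to1$ for every $\eps\in(0,1)$.
\end{proposition}

\begin{proof}
Let $h=cn^{-1-a}$ with $c$ small. For arbitrary $x_k\in[-h,h]$, the drift $b_t=n\sum_kx_k\Phi(nt-k+1)$ is in $C^a(B)$ and adds $x_k$ to the $k$th increment. If $a=0$, step functions achieve the same with $h=B/n$.

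Draw the $x_k$ independently from $N(0,h^2/(4\log n))$ conditioned on $[-h,h]$, and use no jumps. The law of the data is then within total variation distance $2/n$ of that for a Brownian motion with $\sigma^2=nh^2/(4\log n)$. This proves the first assertion, unless $(1+a)\beta=1$ and $\omega_n>1/n$.

In the remaining cases $\beta\le1$ and $\omega_n>0$. Apply Proposition \ref{PropFix}, scaled by $h$, with $p=c'\omega_n/(nh^\beta)$ and $c'$ small. Under $H_0$ draw $x_k/h$ independently from $G$ and use the jump density $nD_h(w(\cdot+x_k/h))$ on the $k$th interval. Under $H_1$ take the L\'evy process with $\sigma^2=nh^2v$, $b=0$ and $\nu=npD_h\rho$. All these jump measures have norm at most $Cnph^\beta\le\omega_n/2$, so \eqref{EqClass} holds, and the data have the same law under both hypotheses. If $(1+a)\beta=1$ and $\omega_n>1/n$, then $\log(1/p)\le C\ell_n$ and $\sigma^2\ge cr_n^b$. In the setting of the second assertion $\log(1/p)\sim(1-\beta)\log n$, so that $\sigma^2\sim\bar r_n^b/(1+\eta)$.
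\end{proof}

\subsection{Test construction and properties}

If $(1+a)\beta<1$, jumps rarely carry $Y_k$ out of the range of the drift. It then suffices to count the exceedances.

\begin{proposition}\label{PropCount}
Suppose $\gamma:=1-(1+a)\beta>0$ and $\eps>0$. Then ${\cal R}_n(r_n)\to0$, provided that
\[ r_n\ge(1+\eps)\frac{Nd^2}{2\gamma\log n}\qquad\text{and}\qquad\frac{r_n}{r_n^\sigma+n^{1-2/\beta}}\to\infty.\]
\end{proposition}

\begin{proof}
Choose $\eta>0$ with $(1+\eta)^4<1+\eps$ and put $v^*=(1+\eta)^3d^2/(2\gamma\log n)$. Fix $\alpha$. By Proposition \ref{PropVar} we only need to detect the alternatives with
\[\sum_kv_k{\bf 1}_{\{v_k<C_\alpha d^2\}}\ge(1+\eta)Nv^*.\]
For these, at least $\eta Nv^*/(C_\alpha d^2)\ge cn/\log n$ indices have $v_k\ge v^*$. By \eqref{EqTails}, each such index satisfies $P(\abs{Y_k}>(1+\eta)d)\ge n^{-\gamma/(1+\eta)-o(1)}$. The count $T=\#\{k:\abs{Y_k}>(1+\eta)d\}$ therefore has mean at least $n^{1-\gamma/(1+\eta)-o(1)}$, and its variance is at most its mean. Under $H_0$ an exceedance requires $\abs{J_k}>\eta d$, so that $\E[T]\le Cn^{1-\gamma}$. Rejecting if $T>n^{1-\gamma}\log n$ thus has vanishing error probabilities. Finally let $\alpha\to0$.
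\end{proof}

In the critical case $(1+a)\beta=1$, drift and jumps act on the same scale. The drift may cancel the characteristic function at a given frequency, but a bounded drift cannot cancel it on a whole octave. Precisely, every probability measure $G$ on $[-d,d]$ and every integer $Q\ge1$ satisfy
\begin{equation}\label{EqTuran}
\max_{Q\le j<2Q}\abs{{\cal F}G(u_j)}\ge8^{-Q},\qquad u_j=\frac{j}{8d}.
\end{equation}
To verify this, consider $p(z)=z^Q\sum_{l<Q}\binom{Q-1+l}{l}(1-z)^l$. This polynomial contains only the powers $Q,\ldots,2Q-1$, and the moduli of its coefficients sum to at most $8^Q/6$. The untruncated series equals $z^{-Q}$. For $z=e^{i\xi/(8d)}$ with $\abs{\xi}\le d$ we hence have $\abs{p(z)-1}\le\sum_{l\ge Q}2^{Q-1+l}8^{-l}\le\frac13$. Integration with respect to $G$ gives \eqref{EqTuran}.

\begin{proposition}\label{PropCrit}
Suppose $(1+a)\beta=1$, $(1+s)\beta>2$ and $\ell_n\to\infty$. If $r_n/r_n^*\to\infty$, then ${\cal R}_n(r_n)\to0$.
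\end{proposition}

\begin{proof}
Divide the windows of Section 2.3 into \emph{cells} of $M'=\lfloor e^{\delta\ell_n/2}\rfloor$ consecutive indices. For large $n$ each window has at least $n^{\delta/3}$ cells. Let $Q=\lceil c_0\ell_n\rceil$ with $c_0$ small. For a given cell let $\hat\phi(u)$ be the average of $e^{iuY_k}$ and $\bar\phi(u)$ its mean. All maxima below are over $Q\le j<2Q$. Put $x=(M')^{-1/4}$ and mark the cell if $\max_j\abs{\hat\phi(u_j)}\le2x$. Chebyshev's inequality gives, for large $n$,
\[ P\big(\max_j\abs{\hat\phi(u_j)-\bar\phi(u_j)}\ge x\big)\le Q(M')^{-1/2}\le\tfrac14.\]

Since $\beta\le1$ and $d^\beta\asymp1/n$, we have $u_j^\beta/n\le CQ$. Moreover, $\omega_n\le2e^{-\ell_n}$ for large $n$. By \eqref{EqChi}, $\abs{\chi_k(u_j)}\le CQ$, and within a cell these exponents differ by at most $CM'\omega_nQ\le x$. Under $H_0$ apply \eqref{EqTuran} to the empirical distribution of the $\xi_k$ in the cell. For small $c_0$ and large $n$ this yields
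\[\max_j\abs{\bar\phi(u_j)}\ge8^{-Q}e^{-CQ}-x\ge3x.\]
On the window from \eqref{EqWindow}, in contrast, $\abs{\bar\phi(u_j)}\le\exp(-cr_nQ^2/(nd^2))\le x$, because $r_n\ell_n/(nd^2)\to\infty$.

Cells are thus marked independently, with probability at most $\frac14$ under $H_0$ and at least $\frac34$ on one window under $H_1(r_n)$. Reject if in some window at least half of the cells are marked. By Hoeffding's inequality both error probabilities are at most $n\exp(-n^{\delta/3}/8)$.
\end{proof}

\subsection{Discussion}

A rough mean is known to disturb variance estimation in regression. Wang, Brown, Cai and Levine \cite{WBCL} prove this with a bounded random mean that matches finitely many normal moments. Under our null hypothesis no Gaussian noise covers the tails. This is the source of the logarithmic gain, and for the exact constant it calls for the identity in Proposition \ref{PropFix}. Inequality \eqref{EqTuran} is a simple instance of Tur\'an's power sum method, see \cite{Mont}.

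\section{The minimax separation rate}

\begin{theorem}\label{ThmMain}
Consider the model \eqref{EqClass} with $\beta\in(0,2)$, $s,a\ge0$, $L,B,R>0$ and any sequence $\omega_n\in[0,2R]$.
\begin{enumerate}
\item[(a)] With $r_n^*=r_n^\nu+r_n^\sigma+r_n^b$ from \eqref{EqRate} we have ${\cal R}_n(cr_n^*)\to1$ for some $c>0$, and ${\cal R}_n(r_n)\to0$ whenever $r_n/r_n^*\to\infty$.
\item[(b)] Let $a=0$ and
\[\bar r_n=\begin{cases}\dfrac{R}{m_\beta}\Big(\dfrac{L}{2^s(1+s)n^{1+s}}\Big)^{1-\beta/2},&\text{if }(1+s)\max(\beta,2-\beta)<2,\\[3mm]
\dfrac{B^2}{2(1-\beta)\,n\log n},&\text{if }\beta<1,\ (1+s)(2-\beta)>2,\ \omega_n=n^{-o(1)}.\end{cases}\]
In these two cases ${\cal R}_n((1-\eps)\bar r_n)\to1$ and ${\cal R}_n((1+\eps)\bar r_n)\to0$ for every $\eps\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound follows from Propositions \ref{PropLowNu}, \ref{PropLowSigma} and \ref{PropLowB}, since $r_n^\sigma=o(r_n^\nu)$ if $(1+s)\beta>2$.

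For the upper bound we may assume, passing to subsequences, that $\ell_n$ is bounded or tends to infinity. If $(1+a)\beta<1$, then $n^{1-2/\beta}=o(r_n^b)$ and Proposition \ref{PropCount} applies. If $(1+a)\beta\ge1$, then $Nd^2\le Cn^{1-2/\beta}$, so Proposition \ref{PropVar} gives the rate $r_n^\sigma+n^{1-2/\beta}$. This is $O(r_n^*)$ if $(1+s)\beta\le2$, and also if $(1+a)\beta=1$ and $\ell_n$ is bounded. The remaining cases are those of Propositions \ref{PropCos} and \ref{PropCrit}.

(b) In the first case combine Propositions \ref{PropLowSigma} and \ref{PropSharpSigma}. In the second case $r_n^\sigma+n^{1-2/\beta}=o(\bar r_n)$. Combine Proposition \ref{PropLowB} with Proposition \ref{PropCount} for $g=1$, where $Nd^2=B^2/n$ and $\gamma=1-\beta$.
\end{proof}

The question raised in \cite{Reiss} can now be answered for the model \eqref{EqClass}. Super-efficiency, $r_n^*=o(n^{-1/2})$, holds if and only if
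\[ (1+s)(2-\beta)>1\qquad\text{and}\qquad\big(\beta<\tfrac43,\ \text{ or }\ \beta=\tfrac43\text{ and }\omega_n\to0\big).\]
With merely bounded characteristics it survives exactly for $\beta<1$. For $s\ge\frac12$ it survives for all $\beta<\frac43$, with no smoothness of drift or jumps. The L\'evy rate $(n\log n)^{-(2-\beta)/\beta}$ itself is more fragile. Outside the critical case it is retained if and only if $s>2/\beta-1$, $a>1/\beta-1$ and $\omega_n=O(1/\log n)$.

Tests for the presence of a Brownian component in semimartingales were developed by A\"it-Sahalia and Jacod \cite{ASJ}, Cont and Mancini \cite{CM} and Kong, Liu and Jing \cite{KLJ}. They allow random characteristics and provide limit laws for calibration, but to our knowledge they do not address minimax separation rates. Our upper bounds are uniform, so by conditioning they extend to random characteristics in \eqref{EqClass} that are independent of the driving noise. Feedback from the process to its characteristics is not covered. We end with two questions.

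\begin{problem}
Determine whether $r_n^*$ remains the minimax rate for It\^o semimartingales whose predictable characteristics satisfy \eqref{EqClass} pathwise.
\end{problem}

\begin{problem}
Find the exact constant when $r_n^\nu$ dominates. As a first step, find the smallest uniform bound on $\int\abs{x}^\beta\mu(dx)$ under which a mixture of driftless pure jump laws with L\'evy measures $\mu$ can have its characteristic function supported in $[-1,1]$.
\end{problem}

\end{document}
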